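\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Adaptive Sequential Stochastic Optimization\\ Below the Cost of Re-Solving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence of strongly convex stochastic minimization problems is to be solved to a prescribed accuracy while the minimizers move in an unknown way. The rule of Wilson, Veeravalli and Nedi\'c meets the target asymptotically, for sufficiently regular movement, by eventually drawing at least the number $K^*$ of samples needed to re-solve a problem from a warm start. A rule is given here that meets the target at every time step, for arbitrary movement. For small target errors it draws $O(K^*)$ samples per step at worst, and as few as $O(\sqrt{K^*})$ on average. The saving comes from testing a stored point before re-solving: the cost of the test depends on the Frobenius norm of the gradient covariance, whereas the cost of solving depends on its trace. The long-run number of samples is shown to be minimax optimal up to an absolute constant, simultaneously in the drift, the Frobenius norm and the condition number. The lower bound covers even rules that are only asymptotically accurate. A high probability version of the rule is also provided.
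\end{abstract}

\section{Introduction}

Estimators and learned models are often refitted at regular intervals while the distribution of the data moves. This leads to the sequence of problems
\begin{equation}\label{eq:problem}
\min_{x\in\X}\big\{f_n(x)\triangleq\E[\ell_n(x,z_n)]\big\},\qquad n\ge1,
\end{equation}
where $\X\subset\mathbb{R}^d$ is compact and convex and each $f_n$ is $m$-strongly convex. Let $x_n^*$ be the minimizer, and set
\[
\Delta_n(x)\triangleq f_n(x)-f_n(x_n^*),\qquad \rho_n\triangleq\|x_n^*-x_{n-1}^*\|.
\]
At time $n$ a rule draws $K_n$ samples of $z_n$ and reports a point $x_n$. The \emph{mean criterion} asks that $\E[\Delta_n(x_n)]\le\epsilon$. The \emph{in high probability (IHP) criterion} asks that $\Prb\{\Delta_n(x_n)>t\}\le r$.

Wilson, Veeravalli and Nedi\'c \cite{WVN} studied this problem when $\rho_n\le\rho$ with $\rho$ unknown. If $b(d_0,K)$ bounds the mean error of an optimization method that uses $K$ samples and starts within distance $d_0$ of the minimizer, their benchmark is
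\begin{equation}\label{eq:Kstar}
K^*=\min\big\{K\ge1 : b\big(\sqrt{2\epsilon/m}+\rho,K\big)\le\epsilon\big\}.
\end{equation}
They build an estimate of $\rho$ under which $K_n\ge K^*$ eventually. Their main theorem \cite[Theorem 5]{WVN} then gives
\begin{equation}\label{eq:asym}
\limsup_{n\to\infty}\E[\Delta_n(x_n)]\le\epsilon .
\end{equation}
The estimate requires the $\rho_n$ to be constant, or to be so regular that a statistic of every window of fixed length has mean at least $\rho$. The benchmark is at least of order $A/(m\epsilon)$, however slowly the problems change. Here $A$ bounds the second moment of the stochastic gradient at the minimizer.

We improve both the guarantee and the number of samples. Our rule meets the mean criterion for \emph{every} $n$, with \emph{no} condition on the $\rho_n$. To describe its cost, let $G$ bound the stochastic gradients and let $\kappa$ be the condition number. Suppose that the minimizers are stationary points, that $\rho_n\le\rho$, and that the gradient covariance near each minimizer has Frobenius norm at most $\tau\le A$. For small $\epsilon$, and without being told $\rho$ or $\tau$, the rule draws on the order of
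\begin{equation}\label{eq:Psi}
\Psi(\rho,\tau)\triangleq\frac{\tau}{m\epsilon}+\frac{G}{\sqrt{m\epsilon}}
+\frac{A}{m\epsilon}\min\Big\{1,\ \kappa^{3/2}\rho\sqrt{m/\epsilon}\Big\}
\end{equation}
samples per step on average. For isotropic noise one may take $\tau$ of order $A/\sqrt d$, and $\Psi$ can be as small as $O(\sqrt{K^*})$. We prove that none of the three terms can be improved by more than an absolute constant, even if only \eqref{eq:asym} is required.

Unlike the rule of \cite{WVN}, ours decides when to stop sampling during time step $n$. We show that a rule which fixes $K_n$ beforehand, and is accurate for arbitrary movement, cannot go below order $A/(m\epsilon)$.

Section~\ref{sec:form} lists the assumptions, and Section~\ref{sec:test} constructs a sequential test for a small gradient. Section~\ref{sec:track} gives the tracking rule and our main result, Theorem~\ref{thm:main}. Section~\ref{sec:lower} gives the lower bounds, which lead to the optimality statement in Theorem~\ref{thm:minimax}. The longer proofs follow the references.

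\subsection{Related Work}

The framework of \cite{WVN} was specialized to machine learning in \cite{WBV}, with the same asymptotic guarantee. That paper observes that $K^*$ is wasteful when $\rho=0$, but its rules still draw at least $K^*$ samples eventually.

Cutler, Drusvyatskiy and Harchaoui \cite{CDH} give finite-time tracking bounds for stochastic gradient descent (SGD) and identify the gains available under slow drift. Their step sizes are tuned to the drift, and their bounds on function values assume that the whole gradient field moves slowly. Other work bounds cumulative error \cite{BGZ,Kho}, or adapts a window of past data to unknown drift \cite{MU,HW}. There the data stream is given and the error grows with the drift. Here the error is prescribed and the amount of data must adapt.

For a single strongly convex problem, Aolaritei, L\'evy, Bach and Jordan \cite{ALBJ} construct stopping rules for SGD that certify a target accuracy. Their certificates adapt to the observed squared gradient norms. Applying them at each time step amounts to re-solving each problem.

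It is classical that testing a mean is cheaper than estimating it \cite{IS,Bar}, and a similar gap between verification and learning appears in \cite{GRSY}. The closest result to our test is due to Blanchard and Fermanian \cite{BF}. They obtain the Frobenius norm rate for fixed-sample tests with unknown covariance, with upper bounds for Gaussian and bounded data and lower bounds for Gaussian data. Our statistic, an inner product of two independent averages, is also used in \cite{DKP}. What we add is a sequential version that controls the mean loss with no logarithmic overhead, and a matching lower bound for each bounded distribution.

Our fallback solver is the epoch method of Hazan and Kale \cite{HK}. The lower bounds use Ingster's mixture method \cite{IS}, a convex function built on random nearly orthogonal directions as in Feldman \cite{Fel}, Wyner's soft covering idea \cite{Wyn}, and the locking sequence argument of Blum and Blum \cite{BB}.

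We know of no earlier rule that holds a prescribed accuracy under arbitrary drift with $o(K^*)$ samples per step.

\section{Problem Formulation}\label{sec:form}

\subsection{Assumptions}

The problems may be random and may depend on the past. Let $\F_{n-1}$ contain everything determined before sampling starts at time $n$, including the $n$th problem. Given $\F_{n-1}$, the samples at time $n$ are i.i.d. A rule sees the loss functions and its own samples, but not their distribution. It may randomize, and $K_n$ may be any stopping time.

A sequence of problems is \emph{admissible} if the following hold for all $n$ and all $x\in\X$.
\begin{description}
\item[A.1] $f_n$ is twice continuously differentiable and $mI\preceq\nabla^2f_n(x)\preceq MI$. We write $\kappa=M/m$.
\item[A.2] The stochastic gradients satisfy $\E[g_n(x,z_n)\mid\F_{n-1}]=\nabla f_n(x)$.
\item[A.3] $\E[\|g_n(x,z_n)\|^2\mid\F_{n-1}]\le A+B\|x-x_n^*\|^2$.
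\item[A.4] $\|g_n(x,z_n)\|\le G$ almost surely.
\end{description}
These are Assumptions A.1--A.3, A.5 and B.3 of \cite{WVN}, together with the Lipschitz bound on $\nabla f_n$ from its Assumption B.2. As in the main theorem there, the constants are known. We may assume $0<A\le G^2$.

Strong convexity gives
\begin{equation}\label{eq:sc}
\frac m2\|x-x_n^*\|^2\le\Delta_n(x)\le\frac{\|\nabla f_n(x)\|^2}{2m}\le\frac{G^2}{2m}.
\end{equation}
We therefore assume $m\epsilon\le G^2/2$, since otherwise every point meets the target. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\subsection{Measuring the Noise}

Let $\Sigma_n(x)$ be the conditional covariance matrix of $g_n(x,z_n)$. When $\nabla f_n(x_n^*)=0$, define
\[
\tau_n\triangleq\sup\{\|\Sigma_n(x)\|_F : x\in\X,\ \Delta_n(x)\le\epsilon\},
\]
where $\|\cdot\|_F$ is the Frobenius norm. When $\nabla f_n(x_n^*)\ne0$, set $\tau_n=\infty$. Our accuracy guarantee and our worst-case bound on $K_n$ hold at such times too, but we claim no saving there. The rule uses neither $\tau_n$ nor $\rho_n$.

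\section{Testing for a Small Gradient}\label{sec:test}

Let $X_1,X_2,\ldots$ be i.i.d.\ vectors with $\|X_i\|\le G$, mean $v$ and covariance $\Sigma$. In this section, $\tau=\|\Sigma\|_F$. Given $0<\delta\le G$, we want to certify that $\|v\|$ is at most of order $\delta$.

\subsection{One Inner Product}

Let $\bar X$ and $\bar X'$ be independent averages of $k$ samples each, and define
\[
U_k=\ip{\bar X}{\bar X'},\qquad S_k=\E[\bar X\bar X^\top]=vv^\top+\Sigma/k,\qquad F_k=\|S_k\|_F .
\]
Then $\E U_k=\|v\|^2$ and $\E U_k^2=F_k^2$. Both summands of $S_k$ are positive semidefinite, so $F_k$ is non-increasing in $k$ and
\begin{equation}\label{eq:F}
\max\{\|v\|^2,\tau/k\}\le F_k\le\min\{\|v\|^2+\tau/k,\ G^2\},\qquad F_k\le2F_{2k}.
\end{equation}
By the next lemma, small observed values of $U_k$ are evidence that $F_k$ is small. This removes the need to estimate $\Sigma$.

\begin{lem}\label{lem:anti}
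If $F_k\ge G^2/k^2$, then $\Prb\{|U_k|>F_k/4\}\ge1/200$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:test}.
\end{proof}

\subsection{Combining Inner Products}

The test runs through stages indexed by the powers of two $k\ge G/\delta$, in increasing order. Every inner product uses fresh samples.
\begin{quote}
\textbf{Stage $k$.} For each $j=0,\ldots,\log_2k$, compute $600(j+1)$ independent copies of $U_{k/2^j}$. The stage \emph{passes} if, for every $j$, all of these copies have absolute value at most $4^{j-1}\delta^2$.
\end{quote}
Stage $k$ uses at most $1200k\sum_{j\ge0}(j+1)2^{-j}=4800k$ samples. Let $T$ be the total number of samples drawn when a stage first passes, with $T=\infty$ if none does.

\begin{thm}\label{thm:test}
For every distribution of $X_1$ with $\|X_1\|\le G$:
\begin{enumerate}
\item[(a)] $\|v\|^2\,\Prb\{T<\infty\}\le10\delta^2$.
\item[(b)] If $\|v\|\le\delta/25$, then $\E T\le C(\tau/\delta^2+G/\delta)$.
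\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:test}.
\end{proof}

\section{Tracking Analysis with Arbitrary Change in Minimizers}\label{sec:track}

\subsection{Mean Criterion Analysis}

Set $\delta=\sqrt{m\epsilon/10}$ and
\begin{equation}\label{eq:K0}
K_0=\left\lceil\frac{25000A}{m\epsilon}+\Big(1+\frac{16B}{m^2}\Big)\Big\lceil\log_2\frac{G^2}{m\epsilon}\Big\rceil\right\rceil .
\end{equation}
We first record that $K_0$ samples suffice to solve one problem from scratch.

\begin{lem}\label{lem:solver}
From any starting point in $\X$, projected SGD with restarts uses at most $K_0$ samples and returns a point $x$ with $\E[\Delta_n(x)\mid\F_{n-1}]\le\epsilon/2$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:track}.
\end{proof}

Any other method with this property can be used in its place. The rule stores a point $y_n$, which we call the \emph{anchor}. The first anchor $y_1\in\X$ is arbitrary.

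\medskip
\noindent\textbf{Algorithm 1.} At time $n$, using fresh samples in each step:
\begin{enumerate}
\item Run the test of Section~\ref{sec:test} on the vectors $g_n(y_n,z_n(i))$, and cut it off after $K_0$ samples. Let $L_n=\min\{T,K_0\}$ be the number of samples it used.
\item If a stage passed, report $x_n=y_n$. Otherwise report the output of the method of Lemma~\ref{lem:solver}.
\item Draw $L_n$ more samples $z_n'(i)$ and set
\[
y_{n+1}=\Pi_\X\Big[y_n-\frac1{MK_0}\sum_{i=1}^{L_n}g_n(y_n,z_n'(i))\Big],
\]
where $\Pi_\X$ is the projection onto $\X$.
\end{enumerate}

The step size in Step 3 is proportional to the cost of the test. When the anchor is poor, every sample spent on testing therefore buys a fixed amount of progress toward the minimizer. To make this precise, let
\[
\eta=\delta/25,\qquad r_0=\eta/\sqrt{mM},\qquad \Phi(e)=\sqrt{\|e\|^2+r_0^2}.
\]
Call time $n$ \emph{far} if $\|\nabla f_n(y_n)-\nabla f_n(x_n^*)\|>\eta$, and \emph{near} otherwise. This distinction is $\F_{n-1}$-measurable.

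\begin{lem}\label{lem:anchor}
It holds that
\[
\E[\Phi(y_{n+1}-x_n^*)\mid\F_{n-1},L_n]-\Phi(y_n-x_n^*)\le
\frac{r_0L_n}{16\kappa K_0}\times\begin{cases}-1,&n\text{ far},\\ \phantom{-}2,&n\text{ near}.\end{cases}
\]
This remains true if Algorithm 1 is run with any larger integer in place of $K_0$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:track}.
\end{proof}

\begin{thm}\label{thm:main}
On every admissible sequence, Algorithm 1 satisfies
\[
\E[\Delta_n(x_n)\mid\F_{n-1}]\le\epsilon\quad\text{and}\quad K_n\le3K_0\qquad\text{for all }n\ge1 .
\]
Moreover, for every $N\ge1$, with $P_N=\|y_1-x_1^*\|+\sum_{n=2}^N\rho_n$,
\begin{equation}\label{eq:total}
\sum_{n=1}^N\E K_n\le C\sum_{n=1}^N\E\min\Big\{K_0,\ \frac{\tau_n}{m\epsilon}+\frac G{\sqrt{m\epsilon}}\Big\}
+CK_0\,\kappa^{3/2}\sqrt{\frac m\epsilon}\;\E P_N .
\end{equation}
\end{thm}
\begin{proof}
Condition on $\F_{n-1}$ and put $v=\nabla f_n(y_n)$. By \eqref{eq:sc}, Theorem~\ref{thm:test}(a) and Lemma~\ref{lem:solver}, the mean error is at most
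\[
\frac{\|v\|^2}{2m}\Prb\{T<\infty\}+\frac\epsilon2\le\frac{10\delta^2}{2m}+\frac\epsilon2=\epsilon .
\]
Step 2 draws samples only when $L_n=K_0$. Hence $K_n\le3L_n\le3K_0$.

Suppose that $n$ is near and $\nabla f_n(x_n^*)=0$. Then $\|v\|\le\delta/25$, and $\Delta_n(y_n)\le\epsilon$ by \eqref{eq:sc}. Theorem~\ref{thm:test}(b) gives
\begin{equation}\label{eq:near}
\E[L_n\mid\F_{n-1}]\le C\min\Big\{K_0,\ \frac{\tau_n}{m\epsilon}+\frac G{\sqrt{m\epsilon}}\Big\}.
\end{equation}
When $\tau_n=\infty$ this bound is immediate, so it holds at all near times.

The function $\Phi$ is $1$-Lipschitz, so $\Phi(y_{n+1}-x_{n+1}^*)\le\Phi(y_{n+1}-x_n^*)+\rho_{n+1}$. Also $r_0\le\Phi(e)\le r_0+\|e\|$. Summing Lemma~\ref{lem:anchor} over $n\le N$ therefore yields
\[
\E\sum_{n\le N,\ n\text{ far}}L_n\ \le\ 2\,\E\sum_{n\le N,\ n\text{ near}}L_n+\frac{16\kappa K_0}{r_0}\,\E P_N .
\]
Since $\kappa/r_0=\sqrt{6250}\,\kappa^{3/2}\sqrt{m/\epsilon}$, this inequality and \eqref{eq:near} prove \eqref{eq:total}.
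\end{proof}

Only the expected path length enters \eqref{eq:total}. The theorem thus covers the $L_2$ drift condition of \cite{WVN}, as well as occasional abrupt changes, which that paper lists as an open direction. The Hessians and the noise distributions may change arbitrarily between steps.

\subsection{In High Probability Bounds}

Fix $r\in(0,1)$, put $\epsilon=t$, and let $\nu=\lceil\log_2(2/r)\rceil$. Suppose that a solver attains $\Delta_n\le t$ with probability at least $1-r/2$, from any start, using $K_1$ samples. For example, SGD with linearly weighted averaging does so under A.1, A.2 and A.4 with $K_1=O(G^2\log(2/r)/(mt))$ \cite{HLR}.

Modify Algorithm 1 by using this solver and replacing $K_0$ with $K_0'=\max\{K_0,K_1\}$. In Step 1, perform $\nu$ independent runs of the test in succession, and let $L_n$ be their total length, cut off at $K_0'$. Report $y_n$ only if all $\nu$ runs pass before the cutoff.

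\begin{thm}\label{thm:ihp}
On every admissible sequence, the modified rule satisfies $\Prb\{\Delta_n(x_n)>t\mid\F_{n-1}\}\le r$ and $K_n\le3K_0'$ for all $n$. The bound \eqref{eq:total} holds with $K_0'$ in place of $K_0$ and with the second entry of the minimum multiplied by $\nu$.
\end{thm}
\begin{proof}
If $\Delta_n(y_n)>t$, then $\|\nabla f_n(y_n)\|^2>2mt=20\delta^2$. By Theorem~\ref{thm:test}(a), all runs pass with probability at most $2^{-\nu}\le r/2$. The solver contributes at most $r/2$ more. The samples are counted as in Theorem~\ref{thm:main}, with $\nu\,\E T$ in place of $\E T$.
\end{proof}

\section{Lower Bounds on the Number of Samples}\label{sec:lower}

In this section $\X$ is the ball of radius $\sqrt A/(4m)$ about the origin, $M\ge2m$, and $B\ge0$ is arbitrary. We take $\epsilon$ small enough that
\begin{equation}\label{eq:small}
\sqrt{m\epsilon}\le10^{-6}\frac AG\qquad\text{and}\qquad\Big(1+\frac B{m^2}\Big)\log\frac{G^2}{m\epsilon}\le\frac A{m\epsilon}.
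\end{equation}
This restriction does not involve $\rho$, $\tau$, $M$ or $d$. Its second part serves only to ensure $K_0\le CA/(m\epsilon)$.

Call a rule \emph{reliable} if $\E[\Delta_n(x_n)]\le2\epsilon$ for all $n$ on every deterministic admissible sequence. The factor two will let us treat asymptotic guarantees later. The bounds count samples only, so they allow unlimited computation and reuse of samples.

\subsection{The Cost of Each Time Step}

For a distribution $P$ on $\mathbb{R}^d$, let $\mathsf Q(P)$ be the problem with loss $\frac m2\|x\|^2-\ip zx$ and $z\sim P$. It is admissible whenever $\|z\|\le G/2$ and $\E\|z\|^2\le A/4$. The next result holds for each noise distribution separately, which shows that the Frobenius norm is the right measure of the noise.

\begin{thm}\label{thm:lowtest}
Let $P$ be any distribution with mean zero, covariance $\Sigma$, $\|z\|\le G/2$ and $\E\|z\|^2\le A/8$. On any deterministic admissible sequence whose $n$th problem is $\mathsf Q(P)$, every reliable rule has
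\[
\E K_n\ge c\Big(\frac{\|\Sigma\|_F}{m\epsilon}+\frac G{\sqrt{m\epsilon}}\Big).
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:lowtest}.
\end{proof}

If $K_n$ is chosen before the $n$th problem is seen, as in \cite{WVN}, then $\E K_n$ does not depend on that problem. Taking $z=\pm\sqrt{A/8}\,e_1$ shows that such a rule, if reliable, has $\E K_n\ge cA/(m\epsilon)$ at every step of every deterministic admissible sequence.

\subsection{The Cost of Change in Minimizers}

Write $\bar K=\limsup_{N\to\infty}N^{-1}\sum_{n\le N}\E K_n$.

\begin{thm}\label{thm:lowdrift}
Let $\rho>0$, $0<\tau\le A$ and $d\ge C\kappa(A/\tau)^2$. There is a random admissible sequence, drawn independently of the rule, with $\rho_n\le\rho$ and $\tau_n\le\tau$ for all $n$, on which every reliable rule has
\[
\bar K\ge c\,\frac A{m\epsilon}\min\Big\{1,\ \kappa^{3/2}\rho\sqrt{m/\epsilon}\Big\}.
\]
\end{thm}
\begin{proof}
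See Appendix~\ref{app:lowdrift}.
\end{proof}

Let $\mathcal S(\rho,\tau)$ be the class of admissible sequences, possibly random, for which $\rho_n\le\rho$ and $\tau_n\le\tau$ from some fixed time onward.

\begin{thm}\label{thm:minimax}
Let $\rho\ge0$ and $0<\tau\le A$, and define $\Psi$ by \eqref{eq:Psi}.
\begin{enumerate}
\item[(a)] In every dimension, Algorithm 1 has $\bar K\le C\Psi(\rho,\tau)$ on every sequence in $\mathcal S(\rho,\tau)$.
\item[(b)] Let $d\ge C\kappa(A/\tau)^2$. Every rule that satisfies \eqref{eq:asym} on all deterministic admissible sequences has $\bar K\ge c\Psi(\rho,\tau)$ on some sequence in $\mathcal S(\rho,\tau)$. If the rule is reliable, this sequence can be chosen to obey both bounds from the start.
\end{enumerate}
\end{thm}
\begin{proof}
Part (a) follows from \eqref{eq:total}, together with $K_n\le3K_0\le CA/(m\epsilon)$.

For a reliable rule, apply Theorem~\ref{thm:lowtest} to the constant sequence $\mathsf Q(P)$ with $z=\pm\sqrt{\tau/8}\,e_1$, and apply Theorem~\ref{thm:lowdrift} if $\rho>0$. The larger of the two bounds is at least $c\Psi$.

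Now suppose only that \eqref{eq:asym} holds. We claim that there is a finite admissible prefix after which the mean error is at most $2\epsilon$, at every later time and for every admissible continuation. If not, every finite admissible sequence has a proper finite extension whose last mean error exceeds $2\epsilon$. The error at time $n$ depends only on the first $n$ problems, so repeated extension produces a sequence that violates \eqref{eq:asym}. This proves the claim. Regard the samples drawn during the prefix as internal randomness. The rule is then reliable from the end of the prefix onward, and we append one of the two sequences above.
\end{proof}

\subsection{Comparison with $K^*$}

Whatever method and bound $b$ are used in \eqref{eq:Kstar}, if $b$ is valid for all admissible problems, then
\[
K^*\ge\frac A{512\,m\epsilon}.
\]
To see this, start at the origin and take the loss $m\|x\|^2-\ip zx$, with $z\in\{\pm\frac14\sqrt A\,e_1\}$ having mean $\pm\sqrt{8m\epsilon}\,e_1$. The two possible minimizers have norm $\sqrt{2\epsilon/m}$, and at every point the two errors sum to at least $4\epsilon$. Mean error $\epsilon$ on both problems forces the two laws of $K$ samples to be at total variation distance at least $1/2$. By the Hellinger bound, the square of that distance is at most $1-(1-128m\epsilon/A)^K\le128Km\epsilon/A$.

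Hence Algorithm 1 always has $K_n\le CK^*$. For an example of the saving, let the noise be isotropic with total variance at most $A$, let $G^2$ be of order $A$, and let $\kappa$ be bounded. With interior minimizers and $\rho_n\le\rho$,
\[
\bar K=O\Big(\frac{K^*}{\sqrt d}+\sqrt{K^*}+K^*\rho\sqrt{m/\epsilon}\Big).
\]
If also $d\ge A/(m\epsilon)$ and $\rho\le\epsilon/G$, then \eqref{eq:Psi} gives $\bar K=O(G/\sqrt{m\epsilon})=O(\sqrt{K^*})$.

\section{Conclusion}

A prescribed accuracy can be held at every time step, under arbitrary change, with far fewer samples than re-solving requires. The optimal long-run cost is given by \eqref{eq:Psi}. Its first two terms pay for checking that the stored point is still good, and the third pays for following the minimizers.

Our constants are large and have not been optimized. The lower bound on the third term needs high dimension, so the best dependence on $\kappa$ in a fixed low dimension remains open. So does the question of how much can be saved when the constraint is active at the minimizers.

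\appendix

\section{Proofs for the Gradient Test}\label{app:test}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
We begin with a general moment bound. Let $Y_1,\ldots,Y_k$ be i.i.d.\ vectors with mean $\mu$ and norm at most $\beta$. Write their average as $\bar Y=\mu+W$, and set $s=\E\|W\|^2$ and $q=\E\|\bar Y\|^2=\|\mu\|^2+s$. Expanding the fourth power gives $\E\|W\|^4\le3s^2+k^{-3}\E\|Y_1-\mu\|^4$. Hence
\[
\Var\|\bar Y\|^2\le8\|\mu\|^2s+2\Var\|W\|^2\le4q^2+2k^{-3}\E\|Y_1-\mu\|^4 .
\]
Since $\E\|Y_1-\mu\|^4\le4\beta^2ks$, we obtain
\begin{equation}\label{eq:fourth}
\E\|\bar Y\|^4\le5q^2+2k^{-3}\E\|Y_1-\mu\|^4\le q\,(5q+8\beta^2/k^2).
\end{equation}

Write $S=S_k$, $F=F_k$ and $\xi=X_1-v$. Condition on $\bar X'$ and apply the first inequality in \eqref{eq:fourth} to $Y_i=\ip{X_i}{\bar X'}$. This gives
\[
\E U_k^4\le5\,\E\|S^{1/2}\bar X'\|^4+2k^{-3}\,\E\ip\xi{\bar X'}^4 .
\]
For the first term, apply \eqref{eq:fourth} to $Y_i=S^{1/2}X_i'$, with $q=F^2$ and $\beta^2=FG^2$. As $G^2/k^2\le F$, we get $\E\|S^{1/2}\bar X'\|^4\le13F^4$.

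For the second term, condition on $\xi$ and apply \eqref{eq:fourth} to $Y_i=\ip\xi{X_i'}$, with $q=\xi^\top S\xi\le4G^2F$ and $\beta=2G^2$. Using $\Sigma\preceq kS$, we get
\[
\E\ip\xi{\bar X'}^4\le52G^2F\tr(S\Sigma)\le52\,kG^2F^3\le52\,k^3F^4 .
\]
Thus $\E U_k^4\le169F^4$, while $\E U_k^2=F^2$. The Paley--Zygmund inequality gives
\[
\Prb\{U_k^2>F^2/16\}\ge(15/16)^2/169>1/200 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Let $\pi_k$ be the probability that stage $k$ passes when it is run.

(a) We may assume $\|v\|\ge\delta$, so that $F_k\ge\delta^2$ at every stage. Choose $j\ge0$ with $4^j\delta^2\le F_k<4^{j+1}\delta^2$. Since $F_k\le G^2\le k^2\delta^2$, we have $j\le\log_2k$. For $k'=k/2^j$,
\[
F_{k'}\ge F_k\ge4^j\delta^2\ge G^2/(k')^2 .
\]
By Lemma~\ref{lem:anti}, each copy of $U_{k'}$ violates its threshold with probability at least $1/200$. Therefore
\begin{equation}\label{eq:pass}
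\pi_k\le e^{-3(j+1)}\le16^{-(j+1)}\le(\delta^2/F_k)^2 .
\end{equation}
Put $\beta=\delta^2/\|v\|^2\le1$ and $a_k=\tau/(k\|v\|^2)$. The number $a_k$ is halved from one stage to the next.

If $a_k>1$, then \eqref{eq:F} and \eqref{eq:pass} give $\pi_k\le\beta/a_k$. These stages contribute at most $2\beta$ to $\sum_k\pi_k$.

If $a_k\le1$, then $\Var U_k=F_k^2-\|v\|^4\le3a_k\|v\|^4$. Passing requires a given copy of $U_k$ to be at most $\|v\|^2/4$, so Chebyshev's inequality gives $\pi_k\le16a_k/3$. Also $\pi_k\le\beta^2$ by \eqref{eq:pass}. The geometric mean of the two bounds is $\beta\sqrt{16a_k/3}$. These stages contribute at most $\beta\sqrt{16/3}\,/(1-2^{-1/2})<8\beta$.

Hence $\Prb\{T<\infty\}\le\sum_k\pi_k\le10\beta$.

(b) By Markov's inequality and $F_{k/2^j}\le2^jF_k$,
\[
1-\pi_k\le\sum_{j\ge0}600(j+1)\frac{4^jF_k^2}{16^{j-1}\delta^4}\le18000\,\frac{F_k^2}{\delta^4}.
\]
Let $k_1$ be the first stage with $k_1\ge625\tau/\delta^2$, so that $k_1\le2\max\{G/\delta,625\tau/\delta^2\}$. For $k\ge k_1$ we have $F_k\le2\delta^2/625$, and so $1-\pi_k\le1/4$. Stage $2^ik_1$ is thus reached with probability at most $4^{-i}$, and
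\[
\E T\le4800\Big(2k_1+\sum_{i\ge1}4^{-i}2^ik_1\Big)=14400\,k_1 . \qedhere
\]
\end{proof}

\section{Proofs for the Tracking Analysis}\label{app:track}

\begin{proof}[Proof of Lemma~\ref{lem:solver}]
Condition on $\F_{n-1}$ and drop the index $n$. By convexity, A.3 and \eqref{eq:sc}, a projected SGD step from $x$ to $x'$ with step size $\mu\le m/(2B)$ satisfies
\[
\E\|x'-x^*\|^2\le\|x-x^*\|^2-2\mu\Delta(x)+\mu^2\Big(A+\frac{2B}m\Delta(x)\Big)\le\|x-x^*\|^2-\mu\Delta(x)+A\mu^2 .
\]
Run $k=\lceil8/(m\mu)\rceil$ steps from $x$, and let $\bar x$ be the average of the $k$ query points. Summing the last inequality gives
\[
\E\Delta(\bar x)\le\frac{\|x-x^*\|^2}{\mu k}+A\mu\le\frac{\Delta(x)}4+A\mu .
\]
Let $I=\lceil\log_2(G^2/(m\epsilon))\rceil$ and $\epsilon_i=2^{I-i-1}\epsilon$. The initial error is at most $\epsilon_0$ by \eqref{eq:sc}. For $i=1,\ldots,I$, perform one such run from the previous average with $\mu=\min\{\epsilon_i/(2A),m/(2B)\}$. By induction, the mean error after run $i$ is at most $\epsilon_i$, and $\epsilon_I=\epsilon/2$. The number of samples is at most
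\[
\sum_{i=1}^I\Big(1+\frac{16A}{m\epsilon_i}+\frac{16B}{m^2}\Big)\le\frac{64A}{m\epsilon}+\Big(1+\frac{16B}{m^2}\Big)I\le K_0 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
Condition on $\F_{n-1}$ and $L_n$. Put
\[
\lambda=L_n/K_0\le1,\qquad e=y_n-x_n^*,\qquad u=\nabla f_n(y_n)-\nabla f_n(x_n^*),\qquad q=\ip ue .
\]
By A.1, $u=He$ for a symmetric matrix $H$ with $mI\preceq H\preceq MI$. Hence $q\ge m\|e\|^2$ and $q\ge\|u\|^2/M$.

Optimality gives $x_n^*=\Pi_\X[x_n^*-(\lambda/M)\nabla f_n(x_n^*)]$. The projection is nonexpansive and the samples in Step 3 are fresh, so
\begin{align*}
\E\|y_{n+1}-x_n^*\|^2&\le\Big\|e-\frac\lambda Mu\Big\|^2+\frac{\lambda(A+B\|e\|^2)}{M^2K_0}\\
&\le\|e\|^2-\frac{\lambda q}M+\frac\lambda M\Big(\frac{mr_0^2}4+\frac q2\Big)
=\|e\|^2-\frac\lambda{2M}\Big(q-\frac{mr_0^2}2\Big).
\end{align*}
The only properties of $K_0$ used here are $K_0\ge4A/\eta^2$ and $K_0\ge2B/(mM)$. By concavity of the square root,
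\[
\E\Phi(y_{n+1}-x_n^*)-\Phi(e)\le-\frac{\lambda\,(q-mr_0^2/2)}{4M\Phi(e)} .
\]
Since $q\ge0$ and $\Phi(e)\ge r_0$, the right side is always at most $\lambda r_0/(8\kappa)$. At a far time, $q\ge\eta^2/M=mr_0^2$, and so $q-mr_0^2/2\ge q/2\ge m\Phi(e)^2/4$. The right side is then at most $-\lambda r_0/(16\kappa)$.
\end{proof}

\section{Proofs for the Lower Bounds}

Set $\gamma=2000\sqrt{m\epsilon}$. By \eqref{eq:small}, $\gamma\le A/(500G)\le\sqrt A/500$. A reliable rule satisfies
\begin{equation}\label{eq:rel}
\E[\Delta_n(x_n)]\le10^{-6}\gamma^2/m
\end{equation}
on every deterministic admissible sequence, and hence on every mixture of such sequences. In all of the examples, $g_n=\nabla_x\ell_n$.

\subsection{The Cost of Each Time Step}\label{app:lowtest}

We use the following inequality of Maurey and Pisier.

\begin{lem}[Theorem 2.2 of \cite{Pis}]\label{lem:MP}
Let $w$ and $u$ be independent $\mathcal N(0,a^2I)$ vectors in $\mathbb{R}^d$. Let $V:\mathbb{R}^d\to\mathbb{R}^l$ be smooth and Lipschitz, with Jacobian $DV$ and with $\E V(w)=0$. Then, for every convex $\psi:\mathbb{R}^l\to[0,\infty)$,
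\[
\E\,\psi(V(w))\le\E\,\psi\big(\tfrac\pi2DV(w)u\big).
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lowtest}]
Write $\tau=\|\Sigma\|_F$ and $\alpha=10^{-5}$. Keep the first $n-1$ problems fixed, and let $\Prb_{P'}$ refer to the sequence whose $n$th problem is $\mathsf Q(P')$. The event
\[
\mathcal E_k=\{K_n\le k,\ \|x_n\|<\gamma/(2m)\}
\]
depends on the samples of time $n$ only through the first $k$ of them. By \eqref{eq:sc} and \eqref{eq:rel}, the event $\|x_n-x_n^*\|\ge\gamma/(2m)$ always has probability at most $\alpha$. If $\mathsf Q(P')$ is admissible and the mean of $P'$ has norm at least $\gamma$, then its minimizer has norm at least $\gamma/m$, and so
\begin{equation}\label{eq:alt}
\Prb_{P'}(\mathcal E_k)\le\alpha .
\end{equation}
Under $P$ the minimizer is zero. Thus $\Prb_P(\mathcal E_k^c)\ge4\alpha$ implies $\Prb_P\{K_n>k\}\ge3\alpha$, and hence $\E K_n\ge3\alpha(k+1)$. We prove $\Prb_P(\mathcal E_k^c)\ge4\alpha$ for two values of $k$.

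\emph{A rare large sample.} Let $\beta=2\gamma/G$. Let $P'$ draw $(G/2)e_1$ with probability $\beta$, and draw from $P$ otherwise. Its mean has norm $\gamma$, and its second moment is at most $A/8+\gamma G/2\le A/4$. For $k=\lfloor G/(4\gamma)\rfloor$,
\[
\alpha\ge\Prb_{P'}(\mathcal E_k)\ge(1-\beta)^k\,\Prb_P(\mathcal E_k)\ge\tfrac12\Prb_P(\mathcal E_k).
\]
This gives $\E K_n\ge cG/\gamma$, which proves the theorem if $\tau<4\gamma G$.

\emph{A random tilt.} Suppose that $\tau\ge4\gamma G$. Put $a=4\gamma/\tau\le1/G$ and $k=\lfloor\tau/(40\gamma^2)\rfloor$. Draw $w\sim\mathcal N(0,a^2I)$, and let $P_w$ have density $1+\phi_w$ with respect to $P$, where
\[
\phi_w(z)=\tfrac12\big(\sin\ip wz-\E_P\sin\ip wz\big).
\]
The density lies in $[0,2]$, so $\mathsf Q(P_w)$ is admissible. The mean of $P_w$ is $v_w=\frac12\E_P[z\sin\ip wz]$. Let $z,z'$ be independent with law $P$. For every function $\chi$ with $|\chi|\le1$,
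\begin{equation}\label{eq:chi}
\|\E[\chi(z)zz^\top]\|_F^2=\E[\chi(z)\chi(z')\ip z{z'}^2]\le\tau^2,\qquad
\|\E[\chi(z)z]\|^2\le\|\Sigma\|_{\rm op}\le\tau .
\end{equation}

We first show that $v_w$ is often large. The Gaussian characteristic function and $e^{-1/4}\ge3/4$ give
\[
\E\|v_w\|^2=\tfrac14\E\Big[\ip z{z'}\,e^{-a^2(\|z\|^2+\|z'\|^2)/2}\sinh\big(a^2\ip z{z'}\big)\Big]\ge\tfrac3{16}a^2\tau^2 .
\]
The map $w\mapsto v_w$ is odd, and by \eqref{eq:chi} its Jacobian has Frobenius norm at most $\tau/2$. Lemma~\ref{lem:MP} gives $\E\|v_w\|^4\le3(\pi/2)^4(a\tau/2)^4\le\frac65a^4\tau^4$. Since $\gamma^2=a^2\tau^2/16$, the Paley--Zygmund inequality yields
\begin{equation}\label{eq:often}
\Prb\{\|v_w\|\ge\gamma\}\ge\frac{(1/8)^2}{6/5}\ge\frac1{100}.
\end{equation}

Next let $\Lambda$ be the density of the mixture $\E_w[P_w^{\otimes k}]$ with respect to $P^{\otimes k}$. Let $w'$ be an independent copy of $w$, and put $H(w,w')=\E_P[\phi_w\phi_{w'}]\ge-1$. Then
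\[
\E_P\Lambda^2=\E(1+H)^k\le\E e^{kH}.
\]
The function $H$ is odd in each argument. By \eqref{eq:chi}, its matrix $D=D(w,w')$ of mixed second derivatives satisfies $\|D\|_F\le\tau/2$. Apply Lemma~\ref{lem:MP} first in $w$ and then in $w'$. With two further independent copies $u,u'$ of $w$, this gives
\[
\E e^{kH}\le\E\exp\Big(\frac{\pi^2k}4\ip u{Du'}\Big).
\]
Given $w$ and $w'$, let $\sigma_i$ be the singular values of $\pi^2ka^2D/4$. The choice of $k$ gives $\sum_i\sigma_i^2\le1/4$. The conditional expectation on the right therefore equals $\prod_i(1-\sigma_i^2)^{-1/2}\le(3/4)^{-1/2}$, and so $\E_P\Lambda^2\le2$.

Finally, \eqref{eq:alt}, \eqref{eq:often} and the Cauchy--Schwarz inequality give
\[
\frac{1-\alpha}{100}\le\E_w\Prb_{P_w}(\mathcal E_k^c)\le\sqrt{2\,\Prb_P(\mathcal E_k^c)} .
\]
Thus $\Prb_P(\mathcal E_k^c)\ge4\alpha$, and $\E K_n\ge c\tau/\gamma^2$.
\end{proof}

\subsection{The Cost of Change in Minimizers}\label{app:lowdrift}

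The construction moves the minimizer by about $\gamma/M$ in each of about $\kappa$ orthogonal blocks, a total distance of about $\gamma/(m\sqrt\kappa)$. It then forces the rule to spend order $A/\gamma^2$ samples for each block. The ratio of cost to distance produces the factor $\kappa^{3/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:lowdrift}]
Set
\[
J=\lfloor\kappa\rfloor-1\ge\kappa/3,\qquad s=\sqrt A/4,\qquad k=\lfloor s^2/(2000\gamma^2)\rfloor\ge cA/(m\epsilon).
\]
Let $p=\max\{p_0,\lceil(A/\tau)^2\rceil\}$, where $p_0$ is a large absolute constant, and let $Q=\lceil e^{p/16}\rceil$. Split the first $Jp$ coordinates of $x$ into blocks $x^{(1)},\ldots,x^{(J)}\in\mathbb{R}^p$. All samples vanish in the remaining coordinates. Let $\mathcal W=\{\pm p^{-1/2}\}^p$. For $w$ uniform on $\mathcal W$, any fixed $u$ and any $a>0$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoef}
\Prb\{\ip wu>a\|u\|\}\le e^{-pa^2/2}.
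\end{equation}

\emph{Step 1: a convex function for each list.} For a list $\mathcal C=(c_1,\ldots,c_Q)$ of points of $\mathcal W$, let $\mathcal P$ be the convex hull of $0,\gamma c_1,\ldots,\gamma c_Q$, and define
\[
h^0(u)=\max_{q\in\mathcal P}\Big\{\ip qu-\frac{\|q\|^2}{2mJ}\Big\}.
\]
This function is convex and nonnegative, and $\nabla h^0(u)=\Pi_{\mathcal P}(mJu)$. We have $\ip{c_l}{q-\gamma c_l}<0$ for each of the generating points $q\ne\gamma c_l$. Hence $\nabla h^0=\gamma c_l$ on a neighborhood of $2\gamma c_l/(mJ)$.

Convolve $h^0$ with a smooth probability density supported in a sufficiently small ball about zero. One radius serves for all of the finitely many lists. The result $h_{\mathcal C}$ is smooth, has $\|\nabla h_{\mathcal C}\|\le\gamma$ and $0\preceq\nabla^2h_{\mathcal C}\preceq mJI$, and satisfies
\begin{equation}\label{eq:h}
\nabla h_{\mathcal C}\Big(\frac{2\gamma c_l}{mJ}\Big)=\gamma c_l,\qquad
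0\le h_{\mathcal C}(u)\le\gamma\max_l\ip{c_l}u_++\frac{\gamma^2}{24m}.
\end{equation}

\emph{Step 2: the sequence.} The sequence consists of independent cycles. For each $j\le J$, independently, draw a list $\mathcal C_j$ of $Q$ independent uniform points of $\mathcal W$, and let $w_j$ be a uniformly chosen entry of it. Put
\[
\theta=\frac{2\gamma}{mJ}(w_1,\ldots,w_J),\qquad\|\theta\|=\frac{2\gamma}{m\sqrt J},\qquad R=\lceil\|\theta\|/\rho\rceil .
\]
For $\omega\in[0,1]$, let $\zeta(\omega)$ have $Jp$ independent coordinates in $\{\pm s/\sqrt{Jp}\}$ and mean $\omega m\theta$. Let $\xi_j$ be supported on block $j$, with independent coordinates in $\{\pm s/\sqrt p\}$ and mean $\gamma w_j$. A cycle has three parts.
\begin{enumerate}
\item There are $R$ steps with loss $\frac m2\|x\|^2-\ip zx$ and $z\sim\zeta(\omega)$, for $\omega=1/R,2/R,\ldots,1$.
\item There are $J$ \emph{hard steps}. The $j$th has loss $\frac m2\|x\|^2+h_{\mathcal C_j}(x^{(j)})-\ip zx$, where $z$ is the sum of independent copies of $\zeta(1)$ and $\xi_j$.
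\item There are $R$ steps as in the first part, for $\omega=1-1/R,\ldots,0$.
\end{enumerate}
All Hessians lie between $mI$ and $m(J+1)I\preceq MI$. On $\X$, all stochastic gradients have norm at most $\sqrt A/4+\gamma+2s\le\sqrt A$. The problems are therefore admissible, and they remain so whether or not $w_j$ belongs to $\mathcal C_j$.

In the first and third parts the gradient vanishes at $\omega\theta$. At the hard steps it vanishes at $\theta$, by \eqref{eq:h}. These points lie in $\X$, so $\rho_n\le\rho$. The covariances are diagonal, and $\tau_n\le s^2/\sqrt{Jp}+s^2/\sqrt p\le\tau$.

Fix a cycle. Let $\mathcal E_j$ be the event that the rule draws at most $k$ samples at hard step $j$, and at most $Jk$ samples in the cycle up to the end of that step. We will show that
\begin{equation}\label{eq:goal}
\Prb(\mathcal E_j)\le1/4 .
\end{equation}

\emph{Step 3: the information about $w=w_j$.} Generate all copies of $\zeta(\omega)$ in the cycle from one stream of copies of $\zeta(1)$. To do so, keep each coordinate with probability $\omega$, and otherwise give it a fresh uniform sign. Let $Y$ consist of block $j$ of the first $Jk$ entries of this stream, together with the first $k$ copies of $\xi_j$.

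The event $\mathcal E_j$, and the point $x$ reported at hard step $j$ on this event, are functions of $(Y,\mathcal C_j,\Omega)$. Here $\Omega$ collects the earlier cycles, the lists and samples of the other blocks, and all auxiliary randomness. It is independent of $(w,Y,\mathcal C_j)$.

Let $\Lambda(w,Y)$ be the density of the joint law of $(w,Y)$ with respect to the product of its marginals. Let $\Gamma$ be the second moment of $\Lambda$ under that product law. For each of the $p$ coordinates of $w$, the data $Y$ contain independent signs whose means are $\pm\beta_i$, according to the sign of that coordinate. There are $Jk$ signs with $\beta_i=2\gamma/(s\sqrt J)$ and $k$ signs with $\beta_i=\gamma/s$. Thus $\sum_i\beta_i^2=5k\gamma^2/s^2\le1/400$. If $\pi_+$ and $\pi_-$ are the two laws of these signs, then
\[
\Gamma^{1/p}=\sum_y\frac{\pi_+(y)^2+\pi_-(y)^2}{\pi_+(y)+\pi_-(y)}
\le1+\sum_y\Big(\sqrt{\pi_+(y)}-\sqrt{\pi_-(y)}\Big)^2
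=3-2\prod_i\sqrt{1-\beta_i^2}\le1+2\sum_i\beta_i^2 .
\]
Hence $\Gamma\le e^{p/200}$.

\emph{Step 4: an alternative experiment.} Let $\Prb'$ be the experiment in which $\mathcal C_j$ is drawn independently of $w$ and everything else is unchanged. The density of the law of $(Y,\mathcal C_j)$ under $\Prb$, with respect to its law under $\Prb'$, is $Q^{-1}\sum_l\Lambda(c_l,Y)$. Under $\Prb'$ and given $Y$, the summands are i.i.d.\ with mean one. The density therefore has variance at most $\Gamma/Q$, and
\begin{equation}\label{eq:tv}
\Prb(\mathcal E_j)\le\Prb'(\mathcal E_j)+\sqrt{\Gamma/Q}.
\end{equation}

\emph{Step 5: under the alternative, the rule must find $w$.} The objective at hard step $j$ is a sum over blocks, plus a quadratic in the unused coordinates. Its $j$th summand is
\[
\varphi(u)=\frac m2\|u\|^2+h_{\mathcal C_j}(u)-\gamma'\ip wu,\qquad\gamma'=\gamma(1+2/J)\in[\gamma,3\gamma].
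\]
All other summands are minimized at $\theta$. Replacing block $j$ of $\theta$ by $\gamma w/(2m)$ gives a point of norm at most $5\gamma/(2m)$, which lies in $\X$. The error of $x$ is therefore at least $\varphi(x^{(j)})-\varphi(\gamma w/(2m))$.

By \eqref{eq:hoef}, $\max_l\ip{c_l}w\le1/2$ except on an event of $\Prb'$-probability at most $Qe^{-p/8}$. When this bound holds, \eqref{eq:h} gives
\[
\varphi\Big(\frac{\gamma w}{2m}\Big)\le\frac{\gamma^2}m\Big(\frac18+\frac14+\frac1{24}-\frac12\Big)=-\frac{\gamma^2}{12m}.
\]
On the other hand, $\ip wu\le\|u\|/9$ implies
\[
\varphi(u)\ge\frac m2\|u\|^2-\frac\gamma3\|u\|\ge-\frac{\gamma^2}{18m}.
\]
Outside the exceptional event, then, either $\ip w{x^{(j)}}>\|x^{(j)}\|/9$ or the error is at least $\gamma^2/(36m)$. By \eqref{eq:rel}, the second possibility has $\Prb'$-probability at most $36\cdot10^{-6}$.

Consider the event that $\mathcal E_j$ occurs and $\ip w{x^{(j)}}>\|x^{(j)}\|/9$. If $w$ were independent of $(Y,\mathcal C_j,\Omega)$, its probability would be at most $e^{-p/162}$ by \eqref{eq:hoef}. The law of $(w,Y,\mathcal C_j,\Omega)$ under $\Prb'$ has density $\Lambda$ with respect to that independent law. By the Cauchy--Schwarz inequality, the event has $\Prb'$-probability at most $(\Gamma e^{-p/162})^{1/2}$. Combining these bounds with \eqref{eq:tv},
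\[
\Prb(\mathcal E_j)\le Qe^{-p/8}+36\cdot10^{-6}+e^{(1/200-1/162)p/2}+e^{(1/200-1/16)p/2}.
\]
This proves \eqref{eq:goal} once $p_0$ is large enough.

\emph{Step 6: counting samples.} If the rule draws at most $Jk/2$ samples in the cycle, then at least $J/2$ of the events $\mathcal E_j$ occur. By \eqref{eq:goal} and Markov's inequality, this has probability at most $1/2$. Every cycle thus costs at least $Jk/4$ samples in expectation. Its length is $J+2R\le3J+4\gamma/(m\rho\sqrt J)$, so
\[
\bar K\ge\frac{k/4}{3+4\gamma/(m\rho J^{3/2})}\ge c\,\frac A{m\epsilon}\min\Big\{1,\ \kappa^{3/2}\rho\sqrt{m/\epsilon}\Big\}. \qedhere
\]
\end{proof}

\end{document}
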